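# A short proof of a corrected limit theorem for minimum profile Hellinger distance estimation in a mixture model

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Asymptotic normality; envelope theorem; minimum profile Hellinger distance; semiparametric mixture models.

*MSC 2010:* Primary 62G20; secondary 62G05

*Abstract:* Xiang, Yao & Wu (2014) state that the minimum profile Hellinger distance (MPHD) estimator is asymptotically normal in a two-component mixture with one known component. Read literally, their theorem is vacuous, because the model is not identifiable. If the unknown component may be restricted so as to make the model identifiable, the theorem is false: its variance is four times too large, and its hypotheses do not imply root-$n$ consistency. We give a short, self-contained proof of a corrected theorem. We keep the original identifiability, smoothness and invertibility hypotheses and take the unknown component to have median zero. We add that the kernel has mean zero, that the square root of the true density has two derivatives in $L_2$, and that the bandwidth is of order $c_n$, where $nc_n^4\to0$ and $P(|X|>n^{1/3}c_n)=O(n^{-2/3})$. Examples show that neither of the last two conditions can be dropped.

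## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from the density

$$h(x)=h_{\theta,f}(x)=\pi f_0(x)+(1-\pi)f(x-\mu),\qquad x\in\mathbb R, \tag{1}$$

where $f_0$ is known, $\theta=(\pi,\mu)\in\Theta=(0,1)\times\mathbb R$ is to be estimated, and $f$ is an unknown member of a class $\mathscr F$ of densities.

Bordes, Delmas, & Vandekerkhove (2006) studied the identifiability and estimation of model (1) when $f$ is symmetric. Xiang, Yao, & Wu (2014), henceforth XYW, estimated $\theta$ by minimizing a profile Hellinger distance to a kernel density estimate. Their main result, Theorem 3, asserts that this estimator has an $N(0,\Sigma)$ limit at rate $n^{1/2}$.

That statement has to be corrected before it can be usefully proved. XYW define $\mathscr F$ to be the class of all densities and assume identifiability. But replacing $(\mu,f)$ by $(\mu+1,f(\cdot+1))$ leaves (1) unchanged, so the literal hypothesis never holds. The class must be restricted, for instance to symmetric densities, as in the account of Xiang, Yao, & Yang (2019). We allow any class of densities with median zero. The hypotheses can then be met, and Section 3 shows that the conclusion is false.

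In this article, we prove that the limit is $N(0,\Sigma/4)$, under the hypotheses of XYW together with conditions on the kernel, the bandwidth, and the smoothness and tails of $h$. We assume no extra regularity of the profiled model and use no result of XYW.

The proof uses one observation twice: a nonnegative function that is small at a point and has a small second derivative must have a small first derivative there. Applied to the gain from profiling, it bounds the effect of the nuisance parameter by $o(\delta^{3/2})$, where $\delta$ is the Hellinger error of the density estimate. Applied to the square-root density, it lets us truncate the score at the same cost. Both errors are negligible when $\delta=O_p(n^{-1/3})$.

The closest earlier work is Beran (1977), who treated parametric models with compact support. The Taylor expansion of the estimating equation, the linearization of the square root, the factor $1/4$ and the condition $nc_n^4\to0$ all come from that paper. Tamura & Boos (1986) allowed unbounded support, and Wu (2008) and Wu & Karunamuni (2015) developed the profile method for semiparametric models. Hjort (2026) gave a short efficiency argument for a different estimator, in which a larger parametric model replaces the kernel estimate.

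Our tools are also known. The observation above is the inequality of Glaeser (1963), and we combine it with the integral envelope formula (Milgrom & Segal, 2002). Lemma 2 uses an inequality of Lions & Villani (1995), and is related to the Hellinger risk bounds of Birgé, Magalhães, & Massart (2015). We have not seen elsewhere the $o(\delta^{3/2})$ bound of Theorem 1 or the use of Lemma 1 in this problem.

Section 2 defines the estimator and states the results. Section 3 gives the counterexamples, and Section 4 discusses the scope of the correction. The theorems and lemmas are proved in the Appendix.

## 2. MPHD ESTIMATION

### 2.1. The Estimator and the Conditions

Throughout, every member of $\mathscr F$ has median zero, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb R)$. For $t\in\Theta$ and a density $g$, let $s_{t,g}$ be a point of $S_t=\{h_{t,l}^{1/2}:l\in\mathscr F\}$ nearest to $g^{1/2}$. As in XYW, such a point is assumed to exist. Since all these functions are unit vectors, $s_{t,g}$ maximizes $\langle s,g^{1/2}\rangle$ over $s\in S_t$. Put

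$$d(t,g)=\|s_{t,g}-g^{1/2}\|,\qquad T(g)=\arg\min_{t\in\Theta}d(t,g),$$

where any minimizer may be chosen.

Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. Given a probability density $K$, constants $c_n>0$ and a scale statistic $\hat\sigma_n>0$, define

$$K_n(y)=\frac1{c_n\hat\sigma_n}K\Big(\frac y{c_n\hat\sigma_n}\Big),\qquad \hat h_n=K_n*P_n,\qquad \tilde h_n=K_n*h .$$

XYW describe the scale statistic only as robust. We require just that $\hat\sigma_n+1/\hat\sigma_n=O_p(1)$. The MPHD estimator is a measurable version of $T(\hat h_n)$.

Write $r=h^{1/2}=s_{\theta,h}$. The hypotheses of Theorem 3 of XYW are as follows.

- **(C1)** Model (1) is identifiable; in particular, $h_{t,l}=h_{t',l'}$ implies $t=t'$.
- **(C2)** $K$ is absolutely continuous with compact support, $c_n\to0$, $n^{1/2}c_n\to\infty$, and $h$ is uniformly continuous.
- **(C3)** The map $t\mapsto s_{t,g}\in L_2$ is twice differentiable. Its derivatives $\dot s_{t,g}$ and $\ddot s_{t,g}$ are jointly continuous in $(t,g)$, with the Hellinger metric on $g$.
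- **(C4)** The matrix $\langle\ddot s,r\rangle$ is invertible, where $\ddot s=\ddot s_{\theta,h}$.

XYW phrase (C3) with directional derivatives, which is equivalent because these are assumed continuous. With $\dot s=\dot s_{\theta,h}$, their variance is

$$\Sigma=\langle\ddot s,r\rangle^{-1}\langle\dot s,\dot s^T\rangle\langle\ddot s,r\rangle^{-1}.$$

Differentiating $\|s_{t,h}\|^2=1$ twice at $\theta$ gives

$$\langle\dot s,r\rangle=0,\qquad -\langle\ddot s,r\rangle=\langle\dot s,\dot s^T\rangle=\Sigma^{-1}. \tag{2}$$

We add one condition, which serves to control the kernel estimate.

- **(C5)** $\int uK(u)\,du=0$, the function $r$ has two weak derivatives in $L_2$, and $P(|X_1|>n^{1/3}c_n)=O(n^{-2/3})$.

### 2.2. Asymptotic Results

The first theorem is deterministic and does not need (C5).

**Theorem 1.** *Assume (C1), (C3) and (C4). Let $g$ range over densities, with $\delta=\|g^{1/2}-r\|\to0$. Then*

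1. *$T(g)$ exists for small $\delta$, and $T(g)\to\theta$;*
2. *$T(g)-\theta=\{\Sigma+o(1)\}\langle\dot s_{\theta,g},g^{1/2}\rangle$;*
3. *$\langle\dot s_{\theta,g},g^{1/2}\rangle=\langle\dot s,g^{1/2}\rangle+o(\delta^{3/2})$.*

It remains to study $\langle\dot s,\hat h_n^{1/2}\rangle$. We do so through the identity

$$2r(q-r)=(q^2-h)-(q-r)^2 \tag{3}$$

and two lemmas. The first removes the need for a moment or support assumption on the score.

**Lemma 1.** *Assume (C3), and let $\rho$ be a coordinate of $\dot s$. Then $\rho=0$ almost everywhere on $\{r=0\}$, and $\|\rho\,1\{|\rho|>Lr\}\|=o(1/L)$ as $L\to\infty$.*

**Lemma 2.** *Under (C2) and (C5), $\|\tilde h_n^{1/2}-r\|=O_p(c_n^2)$ and $\|\hat h_n^{1/2}-r\|=O_p(n^{-1/3}+c_n^2)$.*

Let $\psi=\dot s/r$, with $\psi=0$ where $r=0$. The next theorem is the corrected form of Theorem 3 of XYW.

**Theorem 2.** *Assume (C1)–(C5) and $c_n=O(n^{-1/6})$. Then*

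$$T(\hat h_n)-\theta=\{\Sigma+o_p(1)\}\Big\{\frac1{2n}\sum_{i=1}^n\psi(X_i)+B_n+o_p(n^{-1/2})\Big\}, \tag{4}$$

*where $B_n=\langle\dot s,\tilde h_n^{1/2}\rangle=O_p(c_n^2)$. If moreover $nc_n^4\to0$, then*

$$n^{1/2}\{T(\hat h_n)-\theta\}\xrightarrow{d}N(0,\Sigma/4).$$

**Remark 1.** By Markov's inequality, $c_n=n^{-\gamma}$ satisfies all the bandwidth conditions if $1/4<\gamma<1/3$ and $E|X_1|^{2/(1-3\gamma)}<\infty$. Such a $\gamma$ exists whenever $X_1$ has a finite moment of some order greater than eight.

**Remark 2.** The extra factor in XYW arises where their proof discards

$$\langle\dot s_{\theta,\hat h_n},r\rangle-\langle\dot s,\hat h_n^{1/2}\rangle .$$

When $\dot s_{\theta,g}$ does not depend on $g$, this equals $-\langle\dot s,\hat h_n^{1/2}-r\rangle$ and cancels half of their leading term. Their proof also treats a remainder $o_p(\|\hat h_n^{1/2}-r\|)$ as if it were $o_p(n^{-1/2})$. Part 3 of Theorem 1 supplies the sharper bound that is needed.

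## 3. COUNTEREXAMPLES

In both examples, $\mathscr F=\{\phi\}$ with $\phi$ the standard normal density, $\theta=(1/2,1)$, $K(u)=(1-|u|)_+$ and $\hat\sigma_n=1$. The known density $f_0$ is either $N(1,4)$ or the standard Cauchy density shifted to have centre 1.

Conditions (C1)–(C4) hold in both cases.

- The tails of $h_{t,\phi}$ determine the mixing proportion, and hence the location. This gives (C1).
- Condition (C2) is clear for the bandwidths used below.
- The function $s_{t,g}=h_{t,\phi}^{1/2}$ does not depend on $g$. Its derivatives in $t$ are continuous and, locally in $t$, dominated by a function in $L_2$. This gives (C3).
- The two coordinates of $\dot s$ are nonzero and are respectively even and odd about 1. By (2), this gives (C4).

The first two requirements of (C5) also hold. The first coordinate of $\psi$ is

$$\psi_1=\frac{f_0-\phi(\cdot-1)}{f_0+\phi(\cdot-1)},\qquad |\psi_1|\le1 .$$

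**Example 1 (Variance and smoothing bias).** Let $f_0$ be the $N(1,4)$ density. For $c_n=n^{-3/10}$, Theorem 2 applies, so the limit is $N(0,\Sigma/4)$ and not $N(0,\Sigma)$.

For $c_n=n^{-1/5}$, expansion (4) still holds. By (3), Lemma 2 and Taylor's formula, the first coordinate of $B_n$ is

$$\frac12\int\psi_1(\tilde h_n-h)+O(c_n^4)=-\frac{c_n^2}{24}\int\psi_1'h'+o(c_n^2).$$

The last integral is negative, because $\psi_1$ is strictly increasing and $h$ strictly decreasing in $|x-1|$. Since $n^{1/2}c_n^2\to\infty$, it follows that $n^{1/2}|T(\hat h_n)-\theta|\to\infty$ in probability. Thus the condition $nc_n^4\to0$ cannot be dropped.

**Example 2 (Heavy tails).** Let $f_0$ be the Cauchy density and $c_n=n^{-3/10}$. Only the tail condition in (C5) fails.

The estimate $\hat h_n$ is pointwise consistent, hence Hellinger consistent by Scheffé's argument, so part 2 of Theorem 1 applies. By (3), twice the first coordinate of $\langle\dot s,\hat h_n^{1/2}\rangle$ is

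$$\int\psi_1(\hat h_n-h)-\int\psi_1(\hat h_n^{1/2}-r)^2 .$$

The first integral has mean $O(c_n^2)$ and variance at most $1/n$, so it is $O_p(n^{-1/2})$.

For the second, choose a compact interval outside which $\psi_1\ge1/2$. On that interval $h$ is bounded away from zero, so it contributes $O_p\{(nc_n)^{-1}+c_n^4\}=o_p(n^{-1/2})$. Uniformly in $|x|>n^{2/5}$,

$$\Pr\{\hat h_n(x)>0\}=O(nc_nx^{-2})=O(n^{-1/10}).$$

The rest of the second integral is therefore at least

$$\frac12\int_{|x|>n^{2/5}}h\,1\{\hat h_n=0\}=\Big\{\frac12-o_p(1)\Big\}P(|X_1|>n^{2/5}),$$

which is of order $n^{-2/5}$. Again $n^{1/2}|T(\hat h_n)-\theta|\to\infty$ in probability, so the tail condition cannot be dropped.

## 4. DISCUSSION

Theorem 2 is not the statement printed by XYW. It has a different variance and additional hypotheses, and Section 3 shows that changes of both kinds are unavoidable. We do not claim that (C5) is the weakest possible addition. In particular, bandwidths of smaller order than $n^{-1/3}$ are not covered.

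Condition (C3) is inherited from XYW and is strong. We have verified it only in the examples, and we make no claim that it holds for the class of all symmetric densities. The median condition is used only to stop the location estimate from escaping to infinity.

## APPENDIX

*Proof of Theorem 1.* Write $q=g^{1/2}$.

(1) Let $g_n\to h$ in Hellinger distance, and suppose that $t_n=(\pi_n,\mu_n)$ satisfies $d(t_n,g_n)\le d(\theta,g_n)$. We show that $t_n\to\theta$. Since $d(\theta,g_n)\le\|g_n^{1/2}-r\|$, the fitted densities $h_n=s_{t_n,g_n}^2$ converge to $h$ in Hellinger distance, and so in $L_1$. Pass to a subsequence along which $t_n\to(\pi',\mu')\in[0,1]\times[-\infty,\infty]$.

If $\pi'=1$, then $h=f_0=f(\cdot-\mu)$, contrary to (C1). So $\pi'<1$. Then $\mu'$ is finite, because $h_n$ has mass at least $(1-\pi_n)/2$ on each side of $\mu_n$.

For $t=(p,m)$ put $t^*=((1+p)/2,m)$, so that $h_{t^*,l}=(f_0+h_{t,l})/2$. Then $d(t_n^*,h_{\theta^*,f})\to0$, and $t_n^*$ converges to a point of $\Theta$, even if $\pi'=0$. By (C3), $d(\cdot,h_{\theta^*,f})$ is continuous and so vanishes at that point. By (C1), the point is $\theta^*$. Hence $t_n\to\theta$.

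Thus any given closed disc in $\Theta$ centred at $\theta$ contains $\{t:d(t,g)\le d(\theta,g)\}$ once $\delta$ is small. The continuous function $d(\cdot,g)$ therefore attains its minimum, and every minimizer lies in the disc.

(2) The gradient of $t\mapsto\langle s_{t,g},q\rangle$ vanishes at $T(g)$. Integrating the Hessian along the segment from $\theta$ to $T(g)$ and using (C3), we get

$$0=\langle\dot s_{\theta,g},q\rangle+\{\langle\ddot s,r\rangle+o(1)\}\{T(g)-\theta\}.$$

The claim follows from (2).

(3) Consider the gain from profiling at $g$ rather than at $h$,

$$G(t)=\langle s_{t,g}-s_{t,h},q\rangle .$$

By the definition of $s_{t,g}$,

$$G\ge0,\qquad G(\theta)\le1-\langle r,q\rangle=\delta^2/2 .$$

We must show that $\nabla G(\theta)=\langle\dot s_{\theta,g}-\dot s,q\rangle$ is $o(\delta^{3/2})$.

For $0\le u\le1$, put $q_u=r+u(q-r)$ and $g_u=q_u^2/\|q_u\|^2$. Then $g_u$ is a density and $\|g_u^{1/2}-r\|\le2\delta$. The function $u\mapsto\max_{s\in S_t}\langle s,q_u\rangle$ is convex and Lipschitz. The maximum is attained at $s_{t,g_u}$, so the derivative is $\langle s_{t,g_u},q-r\rangle$ wherever it exists. Integrating over $u$ and subtracting $\langle s_{t,h},q-r\rangle$ gives

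$$G(t)=\int_0^1\langle s_{t,g_u}-s_{t,h},\,q-r\rangle\,du .$$

By (C3) we may differentiate twice under the integral, and

$$|\nabla^2G(t)|\le\delta\sup_u\|\ddot s_{t,g_u}-\ddot s_{t,h}\|=o(\delta)\qquad\text{as }(t,\delta)\to(\theta,0).$$

Fix $\lambda>0$, and move from $\theta$ a distance $\lambda\delta^{1/2}$ in the direction of $-\nabla G(\theta)$. Since $G$ stays nonnegative, Taylor's formula gives

$$0\le\delta^2/2-\lambda\delta^{1/2}|\nabla G(\theta)|+o(\delta^2).$$

Hence $\limsup\delta^{-3/2}|\nabla G(\theta)|\le1/(2\lambda)$, and $\lambda$ is arbitrary. ∎

*Proof of Lemma 1.* Let $e$ be the coordinate vector and $w$ the diagonal entry of $\ddot s$ that correspond to $\rho$. As $\tau\downarrow0$,

$$0\le s_{\theta\pm\tau e,h}=r\pm\tau\rho+\tau^2w_\tau^\pm,\qquad w_\tau^\pm\to w/2\ \text{ in }L_2 .$$

Thus $\tau|\rho|\le r+\tau^2(|w_\tau^+|+|w_\tau^-|)$. Take $\tau=2/L$. On $E_L=\{|\rho|>Lr\}$ we have $r\le\tau|\rho|/2$, and so

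$$L\|\rho1_{E_L}\|\le4\|w1_{E_L}\|+o(1).$$

In particular $\|\rho1_{E_L}\|\to0$, so the set $\bigcap_LE_L=\{r=0,\ \rho\ne0\}$ is null. Dominated convergence now shows that the right-hand side tends to zero. ∎

In the remaining proofs we may assume that $\hat\sigma_n\in[1/M,M]$ for a constant $M$, since truncating $\hat\sigma_n$ changes it with arbitrarily small probability. There is then a nonrandom $a=a_n$, a constant multiple of $c_n$, such that

$$\operatorname{supp}K_n\subset[-a,a],\qquad \sup K_n+\int|K_n'|\le C/a . \tag{5}$$

Here and below, $C$ denotes a constant that may change from line to line.

*Proof of Lemma 2.* For $\epsilon>0$, integration by parts gives

$$\int \frac{r'^4}{(r+\epsilon)^2}=3\int \frac{r'^2r''}{r+\epsilon}.$$

By the Cauchy–Schwarz inequality and monotone convergence, $\|r'^2/r\|\le3\|r''\|$. Here $r'=0$ wherever $r=0$, and we read $0/0$ as $0$.

Let $Y$ have mean zero and $|Y|\le a$. Write $r(x-Y)=r(x)-Yr'(x)+Z(x)$, so that $\int EZ(x)^2dx\le a^4\|r''\|^2/4$. By Minkowski's inequality, $\{Eh(x-Y)\}^{1/2}$ is within $(EZ^2)^{1/2}$ of $(r^2+r'^2EY^2)^{1/2}$, which in turn is within $a^2r'^2/(2r)$ of $r$. Therefore

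$$\|\{Eh(\cdot-Y)\}^{1/2}-r\|\le2a^2\|r''\| . \tag{6}$$

Taking $Y$ to have density $K_n$ proves the first claim.

Next put $p(x)=P(x-a,x+a]$ and $m=\{p/(2a)\}^{1/2}$. Taking $Y$ uniform in (6) gives $\|m-r\|=O(c_n^2)$. By Fubini's theorem,

$$\hat h_n(x)-\tilde h_n(x)=\int K_n'(y)\,(P_n-P)(x-a,x-y]\,dy .$$

If $U_n$ is the uniform empirical distribution function, then $\{U_n(u)-u\}/(1-u)$ is a martingale. Doob's inequality gives $E\sup_{u\le p}\{U_n(u)-u\}^2\le8p/n$ for $p\le1/2$. For large $n$ we have $p(x)\le1/2$ for all $x$, and so (5) yields

$$E\{\hat h_n(x)-\tilde h_n(x)\}^2\le Cm(x)^2/(na). \tag{7}$$

For $\alpha,\beta\ge0$ and $m>0$,

$$|\alpha-\beta|\le|\beta-m|+2|\alpha^2-\beta^2|/m,$$

because $|\alpha-\beta|>|\beta-m|$ implies $m\le2(\alpha+\beta)$. Apply this with $\alpha=\hat h_n^{1/2}$ and $\beta=\tilde h_n^{1/2}$, noting that both vanish almost surely where $m=0$. With $R=n^{1/3}c_n$, (6) and (7) give

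$$\int_{|x|\le R+a}(\hat h_n^{1/2}-\tilde h_n^{1/2})^2=O_p\Big(c_n^4+\frac{R+a}{na}\Big)=O_p(c_n^4+n^{-2/3}).$$

The integral over $|x|>R+a$ is at most $(P_n+P)\{|x|>R\}$, which is $O_p(n^{-2/3})$ by (C5). ∎

*Proof of Theorem 2.* By Lemma 2, both $\hat h_n^{1/2}$ and $\tilde h_n^{1/2}$ are within $O_p(n^{-1/3})$ of $r$. Theorem 1 then gives

$$T(\hat h_n)-\theta=\{\Sigma+o_p(1)\}\{\langle\dot s,\hat h_n^{1/2}\rangle+o_p(n^{-1/2})\}. \tag{8}$$

Fix a coordinate $\rho$ of $\dot s$, and let $\varphi=\rho/r$ be the corresponding coordinate of $\psi$. Put $\varphi_n=\varphi1\{|\varphi|\le L_n\}$ with $L_n=\epsilon_nn^{1/6}$. By Lemma 1, if $\epsilon_n\to0$ slowly enough, then $\|\rho-\varphi_nr\|=o(n^{-1/6})$. For $q$ equal to $\hat h_n^{1/2}$ or $\tilde h_n^{1/2}$, identity (3) gives

$$\langle\rho,q-r\rangle=\frac12\int\varphi_n(q^2-h)-\frac12\int\varphi_n(q-r)^2+\langle\rho-\varphi_nr,q-r\rangle .$$

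The last two terms are $L_nO_p(n^{-2/3})$ and $o(n^{-1/6})O_p(n^{-1/3})$, so both are $o_p(n^{-1/2})$. Subtracting the two cases, and writing $\nu_n=n^{1/2}(P_n-P)$, we obtain

$$n^{1/2}\langle\rho,\hat h_n^{1/2}-\tilde h_n^{1/2}\rangle=\frac12\int K_n(y)\,\nu_n\{\varphi_n(\cdot+y)\}\,dy+o_p(1).$$

By (5), the integral differs from $\nu_n\varphi$ by at most

$$\frac Ca\int_{-a}^a\big|\nu_n\{\varphi_n(\cdot+y)-\varphi\}\big|\,dy .$$

The expectation of this bound is at most $2C\sup_{|y|\le a}\|\varphi_n(\cdot+y)r-\rho\|$. It tends to zero, because uniformly in $|y|\le a$,

$$\|\varphi_n(\cdot+y)r-\rho\|\le L_na\|r'\|+\|\varphi_nr-\rho\|+\|\rho(\cdot+y)-\rho\|\to0 .$$

Hence $\langle\dot s,\hat h_n^{1/2}\rangle=B_n+\frac12(P_n-P)\psi+o_p(n^{-1/2})$.

By (2) and Lemma 1, $\psi(X_1)$ has mean zero and variance $\Sigma^{-1}$, so (8) becomes (4). Also $B_n=\langle\dot s,\tilde h_n^{1/2}-r\rangle=O_p(c_n^2)$ by Lemma 2. If $nc_n^4\to0$, then $n^{1/2}B_n\to0$ in probability, and the central limit theorem gives a centred normal limit with variance $\Sigma(\Sigma^{-1}/4)\Sigma=\Sigma/4$. ∎
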